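# Disease mapping when cases are recorded at the nearest point of an unknown set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a planar pattern of disease cases where each case is recorded at the nearest point of a closed set which is unknown to the analyst. Most of the set may never show up in the data, and we ask how much is lost by not knowing it.

For a polygonal region and a growing number of cases we construct a grid likelihood from the recorded sites alone. In regular, identifiable Poisson regression models it is asymptotically as efficient as if the set were known, both when the set is fixed and when it becomes dense at an arbitrary speed. For data from a log Gaussian Cox process with exponential covariance and a compactly supported hyper prior, and for slowly refined grids, its posterior merges in total variation with the grid posterior based on the true set, uniformly over all sets. On convex polygons, Hölder risk maps can be estimated at the minimax rate for a known set.

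For expanding regions we consider compact, translation invariant families of sets and bounded covariates, with bounded positional errors. The parameters of the Cox process, ranging over a compact set, can then be estimated consistently without the set if and only if they are identifiable with it. An example shows that efficiency cannot hold along every sequence of sets.

*Keywords:* duplicated points, efficiency, geocoding, log Gaussian Cox process, positional error, Voronoi tessellation.

## 1 Introduction

Point process methods for disease mapping presuppose exact case locations, but cases are often recorded at a nearby village, road or other landmark. Beneš *et al.* (2002) use a log Gaussian Cox process (LGCP; Møller *et al.*, 1998) to analyze 446 cases of tick-borne encephalitis which occupy only 255 distinct points. They have no information on the positional error, and their model gives such data probability zero. They therefore rely on grid counts to dampen the effect of the ties. Their results turn out to depend strongly on the grid, and their convergence theorem concerns a limit in which the recorded points are treated as exact. This leaves open what can be learned about the risk and the covariates when the geocoding is unknown.

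In this paper we answer the question under one assumption on the geocoding: each case is moved to the nearest point of some closed set $G$. No model is imposed on $G$. We compare with an *oracle* who sees the same records and also knows $G$. Under the conditions given in Section 4, the analyst can match

- the oracle's efficiency for covariate effects (Theorem 1),
- its LGCP posterior on a slowly refined grid (Theorem 2),
- its minimax rate for the risk map (Theorem 3),
- its ability to estimate all LGCP parameters from sparse data on a large region (Theorem 4).

The difficulty is that a site without cases is invisible, yet it determines the catchment areas of its neighbours. With about $n$ cases, replacing $G$ by the recorded sites can move points by distances of order $n^{-1/2}$. This is also the order of the standard errors, so a bound on the displacements is not enough. We show that the displacements cancel to first order for every $G$. On an expanding region they do not tend to zero at all, and a different argument is needed.

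Section 2 describes the observation scheme and earlier work, and Section 3 constructs the likelihood. The results are stated and discussed in Section 4 and proved in the Appendix.

## 2 Data and background

### 2.1 Description of the observation scheme

For a non-empty closed set $G\subset\mathbb R^2$, let $d_G(x)$ be the distance from $x$ to $G$ and $T_Gx$ a nearest point of $G$. The function
$$u_G(x)=\max_{y\in G}\{x\cdot y-|y|^2/2\}=\{|x|^2-d_G(x)^2\}/2 \tag{1}$$
is convex, and every nearest point is a subgradient. Hence for almost all $x$ the nearest point is unique and $T_Gx=\nabla u_G(x)$. If $d_{G_k}\to d_G$ locally uniformly, we write $G_k\to G$. Then $T_{G_k}\to T_G$ almost everywhere, since each limit point of $T_{G_k}x$ is a nearest point of $G$.

Except in Section 4.4, the study region $S\subset[0,1]^2$ is a finite union of closed non-degenerate triangles with disjoint interiors, so it may be non-convex and have holes. The set $G$ is any non-empty compact subset of $S$.

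Given a positive function $\lambda$, the cases form a Poisson process $X$ on $S$ with intensity $n\lambda$, where $n$ is known and tends to infinity. The *records* are the points $T_G\xi$, $\xi\in X$, counted with multiplicity. They form a Poisson process with mean measure $n\mu_{\lambda,G}$, where
$$\mu_{\lambda,G}(A)=\int_S 1(T_Gx\in A)\lambda(x)\,\mathrm dx .$$
We let $\hat G\subset G$ be the set of distinct records. If there are none, $\hat G$ is an arbitrary fixed point of $S$.

### 2.2 Previous work

Guttorp *et al.* (2026) survey imperfectly observed point patterns. Existing likelihood methods use information about the error mechanism. Zimmerman (2008) and Li *et al.* (2012) treat cases assigned to known areas, and Chakraborty and Gelfand (2010) model random displacements. Waagepetersen (2004) studies the convergence of grid posteriors for exact locations.

The closest statistical work is Chen *et al.* (2024), who also describe crime data released by exactly the nearest-point rule. They compare deletion, jittering and redistribution of ties, and propose to omit short distances from the minimum contrast criterion for an LGCP. They assess this proposal by simulation. We are not aware of earlier consistency or efficiency results for an arbitrary unknown $G$.

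On the geometric side, Chazal *et al.* (2007) use the convexity of (1) to prove that $G\mapsto T_G\in L^1$ is Hölder continuous of order $1/2$. Our Lemma 3(i) is a variant of their inequality. Such bounds control the size of the displacements, whereas we need their cancellation. For exact locations, a related cancellation appears in the bias of matching estimators (Abadie and Imbens, 2006). In Theorem 4 we borrow from Kiefer and Wolfowitz (1956) the idea of replacing many nuisance parameters by their distribution.

## 3 Likelihood analysis using the recorded sites

### 3.1 Regularity of intensities

Land cover covariates have jumps, and Gaussian fields with exponential covariance are rough. The following norm accommodates both.

Fix $0<s<1/2$, and let $V(g)=\int|\nabla g|$ denote total variation on a fixed open disc containing $[0,1]^2$. Let $\|f\|_*$ be the infimum of all $A$ such that $|f|\le A$ on $S$ and, for each $0<r\le1$, there is a function $g$ with
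$$|f-g|\le Ar^s\ \text{ on }S,\qquad V(g)\le Ar^{s-1}. \tag{2}$$
By truncation we can take $|g|\le A$. It follows that $\|f_1f_2\|_*\le2\|f_1\|_*\|f_2\|_*$, and that $\|e^f\|_*$ is bounded in terms of $\|f\|_*$. Indicators of sets of finite perimeter have finite norm. Extension and mollification give $\|f\|_*\le C\|f\|_{C^s}$ for Hölder functions.

Here and below, $c$ and $C$ are positive constants which may change from line to line.

### 3.2 A discretized likelihood

For $M\ge2$ let $I^M=\{0,1/M,\dots,1\}^2$ and $K=(M+1)^2$. Fix a $C^2$ function $\chi\ge0$ supported by $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(t-j)=1$. For $\eta\in I^M$ put
$$\phi_\eta(y)=(1-1/M)\,\chi(M(y_1-\eta_1))\,\chi(M(y_2-\eta_2))+1/(MK).$$
These functions sum to one on $S$.

Independently for each record $y$, we assign it to $\eta$ with probability $\phi_\eta(y)$. Given $\lambda$, the resulting counts $n_\eta$ are independent Poisson variables with means $np_\eta(\lambda,G)$, where
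$$p_\eta(f,H)=\int_S\phi_\eta(T_Hx)f(x)\,\mathrm dx .$$
Define
$$L_H(\lambda)=\prod_{\eta\in I^M}e^{-np_\eta(\lambda,H)}\frac{\{np_\eta(\lambda,H)\}^{n_\eta}}{n_\eta!}. \tag{3}$$
Then $L_G$ is the exact likelihood of the counts, and we propose to use $L_{\hat G}$. This requires only the integrals of $\lambda$ over the Voronoi cells of the recorded sites. Note that
$$\sum_\eta p_\eta(\lambda,H)=\int_S\lambda,\qquad p_\eta(\lambda,H)\ge\frac1{4M^3}\int_S\lambda . \tag{4}$$
We assume that the grid is refined slowly:
$$M=O(n^\gamma),\qquad \gamma=s^2/200. \tag{5}$$

### 3.3 The effect of unrecorded sites

Let $\Omega_\delta$ be the event that every closed convex subset of $S$ of area at least $\delta$ contains a case. This event does not involve $G$. By Lemma 1 in the Appendix it has high probability when $\inf\lambda>0$ and $\delta$ is a large multiple of $(\log n)/n$. For $\psi\in C^2(\mathbb R^2)$ write $[\psi]=\sup|\nabla\psi|+\sup\|D^2\psi\|$.

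**Proposition 1.** *There are constants $C$ and $\delta_0>0$, depending only on $S$ and $s$, with the following property. If $\delta\le\delta_0$ and $\Omega_\delta$ occurs, then for all $G$, $\psi$ and $f$,*
$$\Big|\int_S\{\psi(T_Gx)-\psi(T_{\hat G}x)\}f(x)\,\mathrm dx\Big|\le C\,[\psi]\,\|f\|_*\,\delta^{1/2+s/20}.$$

What matters is that the exponent exceeds $1/2$ and that nothing is assumed about $G$.

## 4 Results and discussion

### 4.1 Covariate effects

Let $\Theta\subset\mathbb R^p$ be compact and convex with non-empty interior. We call a family $\lambda_\theta$, $\theta\in\Theta$, *regular* if

- the $\theta$-derivatives of $\log\lambda_\theta(x)$ of each order are bounded on $\Theta\times S$, and
- $\log\lambda_\theta$ and its first $\theta$-derivatives are bounded in $\|\cdot\|_*$.

An example is $\lambda_\theta=\rho\exp(\theta^{\mathsf T}z)$, where the logarithm of the population intensity $\rho$ and the covariates $z$ have finite norms. The parameter may also include the bandwidth of a Gaussian kernel used to construct $\rho$ from census data.

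The oracle's Fisher information from the unbinned records is $nI(\theta,G)$, where
$$I(\theta,G)=\int_S\bar z\,\bar z^{\mathsf T}\lambda_\theta\,\mathrm dx$$
and $\bar z$ is the conditional mean of $\nabla_\theta\log\lambda_\theta$ given $T_G$, under the density proportional to $\lambda_\theta$.

Write $p_\eta(\theta,H)=p_\eta(\lambda_\theta,H)$ and $J(\theta,H)=\sum_\eta\nabla p_\eta\nabla p_\eta^{\mathsf T}/p_\eta$. Let $\hat\theta$ maximize $L_{\hat G}(\lambda_\theta)$ over $\Theta$, and put $\hat J=J(\hat\theta,\hat G)$.

**Theorem 1.** *Let the family be regular, and let $M\to\infty$ subject to (5). Suppose that the data are generated under $(\theta_n,G_n)\to(\theta,G)$, where $\theta$ is interior to $\Theta$, $I(\theta,G)$ is non-singular, and $\mu_{\lambda_b,G}\ne\mu_{\lambda_\theta,G}$ for all $b\in\Theta\setminus\{\theta\}$. Then:*

*(i) $(n\hat J)^{1/2}(\hat\theta-\theta_n)$ converges in distribution to a standard normal vector.*

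*(ii) For any continuous positive prior density on $\Theta$, the total variation distance between the posterior based on $L_{\hat G}$ and $N(\hat\theta,(n\hat J)^{-1})$ tends to zero in probability.*

*(iii) $\hat J\ge I(\theta,G)-o_P(1)$. If $G_n=G$ for all $n$, or if $G=S$, then $\hat J-I(\theta_n,G_n)\to0$ in probability.*

Thus $\hat\theta$ attains the oracle's information bound for every fixed $G$ satisfying the stated conditions. When $G_n\to S$, at whatever speed, it attains the bound for exact locations. This includes sets with about $n$ sites, a fixed proportion of which are never recorded, and sets which are much finer in towns than in the countryside. Since sequences are allowed, (i) and (ii) hold uniformly on compact sets of pairs $(\theta,G)$ satisfying the conditions.

### 4.2 Posterior for the log Gaussian Cox process

Now let
$$\lambda(x)=\rho(x)\exp\{\beta^{\mathsf T}z(x)+Y(x)\}, \tag{6}$$
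where $Y$ is a continuous zero-mean Gaussian field with covariance $\sigma^2\exp(-|x-x'|/\alpha)$. Let $\Pi$ be the prior of $\omega=(\beta,\sigma,\alpha,Y)$, and let $\Pi_H(\mathrm d\omega)\propto L_H(\lambda)\Pi(\mathrm d\omega)$.

**Theorem 2.** *Assume that $\log\rho$ and the components of $z$ have finite norms $\|\cdot\|_*$, that the hyper prior has compact support in $\mathbb R^p\times(0,\infty)^2$, and that (5) holds. Let the data be generated with $\omega$ drawn from $\Pi$. Then*
$$\sup_G E\,\|\Pi_{\hat G}-\Pi_G\|_{\mathrm{TV}}\to0 .$$
*If moreover $G$ is fixed and $M\to\infty$, then for every bounded measurable $F$,*
$$\int F\,\mathrm d\Pi_{\hat G}\to E[F(\omega)\mid\mu_{\lambda,G}]\quad\text{in probability}.$$
*The oracle's posterior mean of $F$, based on the unbinned records, has the same limit.*

### 4.3 Risk map

Write $\lambda=\rho\pi$, where $\rho$ is known, measurable, and bounded away from zero and infinity. For $\nu>0$ and $A>1$ let $\mathcal F=\{\pi:\|\pi\|_{C^\nu(S)}\le A,\ \pi\ge1/A\}$ be the usual Hölder class. Let $h(G)=\sup_S d_G$ be the largest positional error.

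**Theorem 3.** *Let $S$ be a convex polygon. There is an estimator $\hat\pi$, which uses neither $G$ nor $h(G)$, such that for all $G$ and $n\ge 2$,*
$$\sup_{\pi\in\mathcal F}E\|\hat\pi-\pi\|_\infty\le C\Big\{\Big(\frac{\log n}n\Big)^{\nu/(2\nu+2)}+h(G)^\nu\Big\}.$$
*For $0\le h\le1$ and large $n$, every oracle estimator has maximal risk at least $c\{(n^{-1}\log n)^{\nu/(2\nu+2)}+h^\nu\}$ over $\pi\in\mathcal F$ and $h(G)\le h$. The constants do not depend on $G$, $h$ or $n$.*

### 4.4 Sparse data on a large region

The tick data have fewer than two cases per recorded site. We therefore also consider a limit in which the intensity stays fixed and the region grows.

The cases now form an LGCP on $\mathbb R^2$ with intensity (6), and $\theta=(\beta,\sigma,\alpha)$ lies in a compact set $\Theta\subset\mathbb R^p\times(0,\infty)^2$. Fix $R>0$. An *environment* is a pair $e=(G,\zeta)$, where $G$ is closed with $d_G\le R$ everywhere, and $\zeta=(\log\rho,z)$ is measurable and bounded by a fixed constant. Convergence of environments means that $G_k\to G$ and $\zeta_k\to\zeta$ locally in $L^1$.

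Let $P_{\theta,e}$ be the law of all the records. The analyst knows $\zeta$ and sees the records in $[-L,L]^2$, where $L\to\infty$.

**Theorem 4.** *Let $\mathcal E$ be a given compact, translation invariant set of environments. The following are equivalent.*

*(a) For each $e\in\mathcal E$, the map $\theta\mapsto P_{\theta,e}$ is one-to-one on $\Theta$.*

*(b) Some estimator which may use $G$ is consistent at every point of $\Theta\times\mathcal E$.*

*(c) Some estimator which does not use $G$ is consistent uniformly on $\Theta\times\mathcal E$.*

*These conditions hold if, in each environment of $\mathcal E$, $z_1\equiv1$ and for each $b\ne0$ there is a disc of radius $3R$ on which $b^{\mathsf T}z$ is almost everywhere positive or almost everywhere negative.*

The family of all closed sets with $d_G\le R$ is compact by the Arzelà–Ascoli theorem. Hence the mean, variance and range of a stationary LGCP with exponential covariance can be estimated consistently, uniformly over $\Theta$ and over all such sets. This remains true when $R$ is much larger than the range, and when nearly all sites are unrecorded.

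### 4.5 A case where the set must be known

In Theorem 1 the conditions are imposed at the limit $G$. They cannot be replaced by conditions on the sets $G_n$ alone.

**Proposition 2.** *Let $S=[0,1]^2$ and $\lambda_\theta(x)=\exp\{\theta\,\mathrm{sign}(x_2-1/2)\}$, $|\theta|\le2$. There are families $\mathcal G_n$ of finite sets over which the oracle estimates $\theta$ uniformly at rate $n^{-1/2}$, whereas every estimator $\tilde\theta$ which does not use $G$ satisfies*
$$\liminf_n\ \max_{\theta=\pm1,\ G\in\mathcal G_n}P_{\theta,G}(|\tilde\theta-\theta|\ge1)\ge1/2 .$$

The sets consist of sites on the two sides of a very narrow, slightly crooked road. Only the oracle can tell from which side a record came.

### 4.6 Discussion

Under the nearest-point rule, the records carry enough information about the geocoding for each of the four purposes above. The rule itself is an assumption, and we do not claim that it describes the tick data exactly.

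The results are asymptotic. The exponent in (5) is very small and has not been optimized. This costs nothing in Theorem 1, where $M$ may grow arbitrarily slowly. It does restrict the total variation statement of Theorem 2, which compares posteriors for the same grid counts and does not cover improper hyper priors. Theorem 4 gives no rate, and its estimator is not designed for computation. The optimal rate in that setting remains open.

## Appendix: Proofs

### A.1 Replacing $G$ by the recorded sites

The first lemma is a standard net argument, cf. Haussler and Welzl (1987).

**Lemma 1.** *For large $n$ and $\delta\ge1/n$, $P(\Omega_\delta^c\mid\lambda)\le Cn^{12}\exp(-n\delta\inf\lambda/32)$.*

*Proof.* A compact convex set of area at least $\delta$ contains a triangle of area at least $\delta/4$. Within the unit square, such a triangle has inradius at least $\delta/9$. Shrink it by the factor $1/2$ about its incentre and round the vertices to $n^{-2}\mathbb Z^2$. For large $n$ the new triangle lies in the old one and has area at least $\delta/32$. There are $O(n^{12})$ lattice triangles, so a union bound applies. $\square$

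When $X\ne\emptyset$, put
$$w=u_G-u_{\hat G}=(d_{\hat G}^2-d_G^2)/2 .$$
This function is non-negative and Lipschitz, it vanishes at every case, and $\nabla w=T_G-T_{\hat G}$ almost everywhere.

**Lemma 2.** *For $x\in S$, $0<t<1$ and $m=(1-t)x+tT_Gx$,*
$$w(x)\le\frac{\min_{\xi\in X}|\xi-m|^2}{2t(1-t)} .$$

*Proof.* Let $\xi\in X$, $y=T_Gx$, $y'=T_G\xi$ and $D=|y-y'|$. The affine function $a(v)=|v-y'|^2-|v-y|^2$ has gradient of length $2D$. It satisfies $a(\xi)\le0$, $a(y)=D^2$ and $a(x)\ge2w(x)$. Hence
$$2(1-t)w(x)+tD^2\le a(m)\le2D|\xi-m|\le tD^2+|\xi-m|^2/t. \qquad\square$$

**Lemma 3.** *Let $u,v$ be convex on $\mathbb R^2$ with $|\nabla u|,|\nabla v|\le2$, and let $w=u-v$. Let $E\subset[0,1]^2$ be compact and convex.*

*(i) If, almost everywhere on $E$, $\nabla u$ and $\nabla v$ lie in a common set of diameter $k$, then*
$$\int_E|\nabla w|\le C\Big(k\,\mathrm{diam}(E)\int_E|w|\Big)^{1/2}.$$

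*(ii) For all $\psi$ and $g$,*
$$\Big|\int_E\{\psi(\nabla u)-\psi(\nabla v)\}g\Big|\le C[\psi]\,\{\sup|g|+V(g)\}\,\sup_E|w| .$$

*Proof.* (i) On almost every horizontal section $B$ of $E$, the derivative $w'$ along the section is bounded by $k$ and has variation at most $2k$.

An interval $I\subset B$ contains points in its first and last thirds at which $|w|\le3|I|^{-1}\int_I|w|$. The chord between them has slope at most $18|I|^{-2}\int_I|w|$ in absolute value. On $I$, the derivative $w'$ differs from this slope by at most its variation on $I$.

Divide $B$ into intervals with lengths between $\tau$ and $2\tau$. This gives
$$\int_B|w'|\le C\Big(\tau^{-1}\int_B|w|+\tau k\Big),$$
and the same bound is trivial if $|B|<\tau$. Integrate over the sections, repeat the argument vertically, and minimize over $\tau>0$.

(ii) By mollification we may assume that $u$, $v$ and $g$ are smooth. The functions $u_t=v+tw$, $0\le t\le1$, are convex, and
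$$\psi(\nabla u)-\psi(\nabla v)=\int_0^1\nabla\psi(\nabla u_t)\cdot\nabla w\,\mathrm dt .$$
With $\mathbf n$ the outer normal, integration by parts gives
$$\int_Eg\,\nabla\psi(\nabla u_t)\cdot\nabla w=\int_{\partial E}wg\,\nabla\psi(\nabla u_t)\cdot\mathbf n-\int_Ew\,\nabla g\cdot\nabla\psi(\nabla u_t)-\int_Ewg\,\mathrm{tr}\{D^2\psi(\nabla u_t)D^2u_t\}.$$
The first two terms satisfy the asserted bound, since $E$ has perimeter at most 4. By convexity the trace is at most $[\psi]\Delta u_t$ in absolute value. Finally, $\int_E\Delta u_t\le8$ by the divergence theorem. $\square$

*Proof of Proposition 1.* It suffices to treat the integral over one triangle $D$ of $S$. Let $D_\epsilon$ be the triangle of points in $D$ at distance at least $\epsilon$ from $\partial D$.

*The interior.* On $\Omega_\delta$, every point of $D$ is within distance $C\sqrt\delta$ of a case. For $x$ interior to $D$, apply Lemma 2 with $t=d_{\partial D}(x)/4$. Then $m\in D$, so
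$$w(x)\le C\delta/d_{\partial D}(x). \tag{7}$$

*The boundary layer.* Let $\ell=\delta^{1/3}$. Let $B$ be a section of $D$ parallel to an edge and at distance at most $\ell$ from its line. Consider an interval in $B$ of length $\ell$, at distance at least $\ell$ from the ends of $B$. For small $\delta$ it is the base of a rectangle of height $\ell^2$ contained in $D$. This rectangle contains a case, where $w=0$. Since $w$ is Lipschitz, the interval contains a point where $w\le C\ell^2$.

Such points therefore divide $B$ into gaps of length at most $C\ell$. On an inner gap, $w$ is at most $C\ell^2$ plus $C\ell$ times the variation of $w'$ on that gap. On the two end gaps, $w\le C\ell$. The total variation of $w'$ on $B$ is bounded, so $\int_Bw\le C\ell^2$.

For $\epsilon\le\ell$, the set $D\setminus D_\epsilon$ is covered by three trapezoids made up of such sections. Lemma 3(i), applied to each of them, gives
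$$\int_{D\setminus D_\epsilon}w\le C\epsilon\delta^{2/3},\qquad\int_{D\setminus D_\epsilon}|\nabla w|\le C\epsilon^{1/2}\delta^{1/3}. \tag{8}$$
By (7), and (8) with $\epsilon=\ell$, we have $\int_Dw\le C\delta\log(1/\delta)$. Hence, again by Lemma 3(i),
$$\int_D|\nabla w|\le C\{\delta\log(1/\delta)\}^{1/2}. \tag{9}$$

*Conclusion.* Assume $\|f\|_*<1$. Take $\epsilon=\delta^{4/9}$, and take $g$ as in (2) with $r=\delta^{1/18}$. We use $|\psi(T_Gx)-\psi(T_{\hat G}x)|\le[\psi]|\nabla w(x)|$ for the first two of the following three contributions.

- By (9), $f-g$ contributes at most $C[\psi]\delta^{1/2+s/18}\{\log(1/\delta)\}^{1/2}$.
- By (8), $g$ on $D\setminus D_\epsilon$ contributes at most $C[\psi]\delta^{5/9}$.
- By (7) and Lemma 3(ii), $g$ on $D_\epsilon$ contributes at most $C[\psi]\delta^{5/9}r^{s-1}=C[\psi]\delta^{1/2+s/18}$.

Each is at most $C[\psi]\delta^{1/2+s/20}$. $\square$

### A.2 Proof of Theorem 1

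*Removing $\hat G$.* Each derivative of $\log p_\eta(b,H)$ with respect to $b$ is a polynomial in weighted means of bounded functions. It is therefore bounded uniformly in $b$, $\eta$, $M$ and $H$.

Take $\delta=(\log n)^2/n$, so that $P(\Omega_\delta)\to1$. Apply Proposition 1 with $\psi=\phi_\eta$, for which $[\psi]\le CM^2$, and with $f$ equal to $\lambda_b$ or a component of $\nabla_b\lambda_b$. By (4) and (5), on $\Omega_\delta$ and uniformly in $b$ and $\eta$,
$$\Big|\frac{p_\eta(b,\hat G)}{p_\eta(b,G_n)}-1\Big|+\Big|\nabla\log\frac{p_\eta(b,\hat G)}{p_\eta(b,G_n)}\Big|\le CM^5\delta^{1/2+s/20}=o(n^{-1/2}).$$
The product of the exponential factors in (3) does not depend on $H$, and $\sum n_\eta=O_P(n)$. Hence
$$\sup_b\Big|\nabla\log\frac{L_{\hat G}(\lambda_b)}{L_{G_n}(\lambda_b)}\Big|=o_P(\sqrt n),\qquad\sup_b|J(b,\hat G)-J(b,G_n)|=o_P(1). \tag{10}$$

*The exact likelihood.* Write $p_\eta(b)=p_\eta(b,G_n)$, $p_\eta=p_\eta(\theta_n)$ and $J_n=J(\theta_n,G_n)$. Then
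$$\log\{L_{G_n}(\lambda_b)/L_{G_n}(\lambda_{\theta_n})\}=\sqrt n\,Z_n(b)-nD_n(b),$$
where
$$Z_n(b)=n^{-1/2}\sum_\eta(n_\eta-np_\eta)\log\frac{p_\eta(b)}{p_\eta},\qquad D_n(b)=\sum_\eta\Big\{p_\eta(b)-p_\eta-p_\eta\log\frac{p_\eta(b)}{p_\eta}\Big\}.$$

Each derivative of $Z_n$ has mean zero and bounded variance. By Sobolev's inequality on $\Theta$, the first and second derivatives of $Z_n$ are therefore $O_P(1)$ uniformly in $b$. The log characteristic function of $U_n=\nabla Z_n(\theta_n)$ at $t$ is $-t^{\mathsf T}J_nt/2+O(n^{-1/2})$.

The function $D_n$ has bounded third derivatives. At $\theta_n$ its value and gradient vanish, and its Hessian is $J_n$.

*Lower bounds.* Let $\psi$ be continuous on $[0,1]^2$, and let $f_n\to f$ uniformly, with $f$ bounded. Since $M\to\infty$ and $T_{G_n}\to T_G$ almost everywhere,
$$\sum_\eta\psi(\eta)\,p_\eta(f_n,G_n)\to\int_S\psi(T_Gx)f(x)\,\mathrm dx. \tag{11}$$
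For $v\in\mathbb R^p$ it follows that
$$v^{\mathsf T}J_nv\ge\sum_\eta\{2\psi(\eta)v^{\mathsf T}\nabla p_\eta(\theta_n)-\psi(\eta)^2p_\eta\}\to\int_S\{2\psi(T_Gx)\,v^{\mathsf T}\bar z-\psi(T_Gx)^2\}\lambda_\theta\,\mathrm dx .$$
Continuous functions are dense in $L^2(\mu_{\lambda_\theta,G})$, so the supremum of the limit over $\psi$ is $v^{\mathsf T}I(\theta,G)v$. Thus every limit point of the bounded sequence $J_n$ dominates $I(\theta,G)$.

Next suppose that $b_n\to b\ne\theta$. Identifiability and (11) give $\liminf\sum_\eta|p_\eta(b_n)-p_\eta|>0$. Moreover,
$$D_n(b_n)\ge\sum_\eta\{p_\eta(b_n)^{1/2}-p_\eta^{1/2}\}^2\ge c\Big(\sum_\eta|p_\eta(b_n)-p_\eta|\Big)^2 .$$
Together with Taylor's formula near $\theta_n$ and compactness, this shows that $D_n(b)\ge c|b-\theta_n|^2$ on $\Theta$ for large $n$.

*Conclusion.* Let $\Lambda_n(t)$ be the log likelihood ratio, based on $L_{\hat G}$, of $\theta_n+t/\sqrt n$ against $\theta_n$. By (10) and the above,
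$$\Lambda_n(t)=t^{\mathsf T}U_n-t^{\mathsf T}J_nt/2+o_P(1)$$
uniformly on bounded sets. Also $\Lambda_n(t)\le O_P(1)|t|-c|t|^2$ uniformly over all admissible $t$.

Hence $\sqrt n(\hat\theta-\theta_n)=J_n^{-1}U_n+o_P(1)$ and $\hat J=J_n+o_P(1)$. This proves (i) and the first part of (iii). The same two statements on $\Lambda_n$ give (ii) by dominated convergence.

Finally, the Cauchy–Schwarz inequality gives $J_n\le I(\theta_n,G_n)\le I(\theta_n,S)$, and $I(\cdot,H)$ is continuous for fixed $H$. In both cases of (iii), $J_n$ and $I(\theta_n,G_n)$ therefore converge to $I(\theta,G)$. $\square$

### A.3 Proof of Theorem 2

Put $a=K\log(n^2+1)+\log n$, $N=\sum n_\eta$ and $\delta=(\log n)^2/n$. Let $m=\int L_G\,\mathrm d\Pi$, which is the marginal probability of the observed vector of counts.

There are at most $(n^2+1)^K$ such vectors with $N\le n^2$, so $P(m<e^{-a},\,N\le n^2)\le1/n$. With probability tending to one uniformly in $G$, we thus have $m\ge e^{-a}$, $N\le n\log n$, and $\Omega_\delta$ occurs. We work on this event.

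We can write $Y(x)=\sigma Y_1(x/\alpha)$, where $Y_1$ has unit parameters and locally $s$-Hölder paths. By Fernique's theorem and the compact support of the hyper prior, the set $B=\{\|Y\|_{C^s}\le C\sqrt a\}$ satisfies $\Pi(B^c)\le e^{-2a}$ if $C$ is large.

On $B$ the function $\exp(Y-\max_SY)$ has $C^s$ norm at most $C\sqrt a$. It exceeds $1/e$ within distance $ca^{-1/(2s)}$ of a maximizer. Therefore
$$\|\lambda\|_*\Big/\int_S\lambda\le Ca^{1/2+1/s}.$$
By Proposition 1 and (4), the numbers $r_\eta=p_\eta(\lambda,\hat G)/p_\eta(\lambda,G)-1$ satisfy, for all $\omega\in B$,
$$|r_\eta|\le\epsilon=CM^5a^{1/2+1/s}\delta^{1/2+s/20}.$$
Up to powers of $\log n$, $\epsilon\sqrt{Na}$ is at most $M^{7+2/s}n^{-s/20}$. It tends to zero by (5).

Let $q_\eta=p_\eta(\lambda,G)/\int_S\lambda$ and $D=\sum n_\eta\log\{n_\eta/(Nq_\eta)\}$. The multinomial probability of the counts under $(q_\eta)$ is $e^{-D}$ times their probability under $(n_\eta/N)$. Hence $L_G(\lambda)\le e^{-D}$. Since $\sum q_\eta r_\eta=0$, Pinsker's inequality gives on $B$
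$$\Big|\log\frac{L_{\hat G}(\lambda)}{L_G(\lambda)}\Big|\le\Big|\sum_\eta(n_\eta-Nq_\eta)r_\eta\Big|+N\epsilon^2\le\epsilon\sqrt{2ND}+N\epsilon^2=o(1)\,(1+\sqrt{D/a}).$$

We now distinguish three parts of the parameter space.

- On $B\cap\{D\le4a\}$ the ratio of the likelihoods tends to one uniformly.
- On $B\cap\{D>4a\}$ both likelihoods are at most $e^{-D/2}\le e^{-2a}$ for large $n$.
- On $B^c$, which has prior mass at most $e^{-2a}$, both are at most one.

Hence $\int|L_{\hat G}-L_G|\,\mathrm d\Pi\le o(1)m+2e^{-2a}=o(m)$. This proves the first assertion.

Now fix $G$, and write $\mu=\mu_{\lambda,G}$ and $\tilde F(\mu)=E[F\mid\mu]$. The counts depend on $\omega$ only through $\mu$, so $\int F\,\mathrm d\Pi_G=E[\tilde F(\mu)\mid(n_\eta)]$. The measure $n^{-1}\sum n_\eta\delta_\eta$ converges weakly to $\mu$ in probability.

It follows that $E[\tilde F(\mu)\mid(n_\eta)]\to\tilde F(\mu)$ in $L^1$, first for bounded continuous $\tilde F$ and then, by approximation in $L^1$, for all bounded measurable $\tilde F$. The same argument applies to the unbinned records. The first assertion allows us to replace $\Pi_G$ by $\Pi_{\hat G}$. $\square$

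### A.4 Proof of Theorem 3

*The estimator.* We may assume that $n$ is large. Let $\delta=C_0(\log n)/n$, with $C_0$ so large that $P(\Omega_\delta^c)\le1/n$ on $\mathcal F$. Put $b=\delta^{1/(2\nu+2)}$, and let $r$ be the smallest of $b,2b,4b,\dots$ which is at least $h(\hat G)$.

Write $B(a,r)$ for a closed disc. Fix a smooth $\psi$ with values in $[0,1]$, equal to one on $B(0,3)$ and zero outside $B(0,4)$. For $a\in r\mathbb Z^2$ with $d_S(a)\le r$, put $\psi_a(y)=\psi((y-a)/r)$. Let $\hat\pi$ be a measurable minimizer, over $\pi'$ in the compact set $\mathcal F$, of
$$\max_a\Big|\frac1n\sum_{\xi\in X}\psi_a(T_G\xi)-\int_S\psi_a(T_{\hat G}x)\rho(x)\pi'(x)\,\mathrm dx\Big|. \tag{12}$$
This uses only the records.

*Upper bound.* Since $S$ is convex, Lemma 2 with $t=1/2$ gives $w\le C\delta$ on $S$ when $\Omega_\delta$ occurs. Then $h(G)\le h(\hat G)\le r\le C\{b+h(G)\}$.

For each possible value $r\ge h(G)$, the function $\psi_a\circ T_G$ vanishes on $S$ outside $E=S\cap B(a,5r)$. By Bernstein's inequality and a union bound over all such $(r,a)$, the first term in (12) is within $Cr\sqrt\delta$ of $\int_S\psi_a(T_Gx)\rho\pi\,\mathrm dx$ for all $a$, except on an event of probability $O(1/n)$.

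The function $\psi_a\circ T_{\hat G}$ also vanishes outside $E$, and both projections map $E$ into $B(a,6r)$. Lemma 3(i) gives $\int_E|\nabla w|\le Cr^2\sqrt\delta$. Replacing $G$ by $\hat G$ thus changes the integral by at most $Cr\sqrt\delta$.

So (12) is at most $Cr\sqrt\delta$ at the true $\pi$. Hence $g=\hat\pi-\pi$ satisfies
$$\Big|\int_S\psi_a(T_{\hat G}x)\rho(x)g(x)\,\mathrm dx\Big|\le Cr\sqrt\delta\quad\text{for all }a.$$
Given $x_0\in S$, choose $a$ within distance $r$ of it. The weight $\psi_a\circ T_{\hat G}$ equals one on $S\cap B(x_0,r)$ and vanishes outside $B(x_0,6r)$. Therefore
$$\|g\|_\infty\le C\sqrt\delta/r+\sup_{|x-x'|\le6r}|g(x)-g(x')| .$$

The first term is at most $Cb^\nu$. For $\nu\le1$ the second is at most $Cr^\nu$. For $\nu>1$, the interpolation inequality $\|\nabla g\|_\infty\le C\|g\|_\infty^{1-1/\nu}\|g\|_{C^\nu}^{1/\nu}$ bounds it by $\|g\|_\infty/2+Cr^\nu$. The exceptional events contribute $O(1/n)$ to the risk.

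*Lower bound.* First take $G=S$. Add to the constant function 1 any one of about $b^{-2}$ disjoint bumps of width $b$ and height $cb^\nu$. The Kullback–Leibler divergences are at most $Cc^2\log n$. For small $c$, Fano's lemma (Tsybakov, 2009, Chapter 2) gives a lower bound of order $b^\nu$.

Next remove from $S$ an open disc of radius $ch$, but keep its centre. The Voronoi cell of the centre is the concentric disc of radius $ch/2$. Two bumps of opposite signs in this cell give a function $g$ with $\int\rho g=0$, $1+g\in\mathcal F$ and $\|g\|_\infty\ge c'h^\nu$. The records have the same law under $1$ and $1+g$, which gives a lower bound of order $h^\nu$. $\square$

### A.5 Proof of Theorem 4

Clearly (c) implies (b), and (b) implies (a). Assume (a). Let $N$ be the counting measure of the records. Given $Y$, it is a Poisson process whose mean measure $\mu$ is the image of $\lambda(x)\,\mathrm dx$ under $T_G$.

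*Local statistics.* Let $\mathcal Z$ be the compact set of maps $\zeta$ occurring in $\mathcal E$. Let $F_1,F_2,\dots$ enumerate the functions
$$F(\zeta,N)=a(\zeta)\exp\Big(-\int f\,\mathrm dN\Big).$$
Here $a$ runs through a countable dense subset of $C(\mathcal Z,[0,1])$. The function $f$ runs through a countable set of non-negative continuous functions of compact support, which is uniformly dense among those supported by each disc $B(0,k)$, $k\in\mathbb N$.

The expectation $h_j(\theta,e)$ of $F_j$ equals $a(\zeta)Ee^{-U}$, where
$$U=\int(1-e^{-f(T_Gx)})\,\rho(x)\exp\{\beta^{\mathsf T}z(x)+\sigma Y_1(x/\alpha)\}\,\mathrm dx .$$
The integrand vanishes outside a fixed compact set. By Section 2.1 and bounded convergence, $h_j$ is continuous on $\Theta\times\mathcal E$.

For a probability measure $Q$ on $\mathcal E$, let $m(\theta,Q)$ be the sequence with entries $\int h_j(\theta,e)\,Q(\mathrm de)$. We use the distance $d(m,m')=\sum_j2^{-j}|m_j-m'_j|$.

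*Separation.* We claim that $m(\theta,Q)=m(\theta',Q')$ implies $\theta=\theta'$.

Draw $e$ from $Q$, and then draw $Y$ under $\theta$. The sequence $m(\theta,Q)$ determines $E\{a(\zeta)\exp(-\int g\,\mathrm d\mu)\}$ for all continuous $a$ and all continuous, compactly supported $g$ with $0\le g<1$. Analytic continuation along $tg$, $t>0$, removes the restriction $g<1$. Hence the sequence determines the joint law of $(\zeta,\mu)$.

Now $G$ is the support of $\mu$. Indeed, $\mu$ is concentrated on $G$, $\lambda$ is positive, and $T_G$ maps $B(y,\epsilon)$ into $B(y,2\epsilon)$ for every $y\in G$. So the joint law of $(e,\mu)$ is determined as well.

Thus $Q=Q'$, and for $Q$-almost every $e$ the law of $\mu$ is the same under $(\theta,e)$ and $(\theta',e)$. For such an $e$ we have $P_{\theta,e}=P_{\theta',e}$, and the claim follows from (a).

The probability measures on $\mathcal E$ form a weakly compact set, and $m$ is continuous. So for each $\epsilon>0$,
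$$\inf\{d(m(\theta,Q),m(\theta',Q')):\ |\theta-\theta'|\ge\epsilon,\ Q,\ Q'\}>0. \tag{13}$$

*The estimator.* Let $\tau_x$ denote translation by $-x$. Let $A_j$ be the average of $F_j(\tau_x\zeta,\tau_xN)$ over $x\in[-L/2,L/2]^2$, computed from the observed records. Let $Q_e^L$ be the law of $\tau_xe$ for $x$ uniform on this square. For fixed $j$ and large $L$, the records outside the window do not affect $A_j$. Stationarity of $Y$ then gives $EA_j=m_j(\theta,Q_e^L)$.

For distant $x$ and $x'$, the two values of $F_j$ are independent given $Y$. Their covariance is at most $|\mathrm{Cov}(e^{-U},e^{-U'})|$ in absolute value, where $U$ and $U'$ are the corresponding integrals.

Gaussian variables with non-negative correlations are associated, meaning that increasing functions of them are non-negatively correlated (Pitt, 1982). By approximation with finite sums, this applies to increasing Lipschitz functions of $U$ and $U'$. As in Newman (1980), we apply it to $-e^{-t}$ and $t\pm e^{-t}$, which are increasing for $t\ge0$. This gives
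$$0\le\mathrm{Cov}(e^{-U},e^{-U'})\le\mathrm{Cov}(U,U')\le Ce^{-c|x-x'|}.$$
Hence $\mathrm{Var}\,A_j\to0$ uniformly on $\Theta\times\mathcal E$. With $A=(A_j)$, it follows that $d(A,m(\theta,Q^L_e))\to0$ in probability, uniformly.

Let $(\hat\theta,\hat e)$ be the first point of a fixed dense sequence in $\Theta\times\mathcal E$ which minimizes $d(A,m(\theta',Q_{e'}^L))$ to within $1/L$. The triangle inequality and (13) give (c).

*The sufficient condition.* Suppose $P_{\theta,e}=P_{\theta',e}$. Let $\bar\lambda$ and $\bar\lambda'$ be the two mean intensities of cases. Their ratio is $\exp(b^{\mathsf T}z)$, where
$$b=\beta-\beta'+\tfrac12(\sigma^2-\sigma'^2)(1,0,\dots,0)^{\mathsf T}.$$
For any $y$, the set $E_y=T_G^{-1}B(y,2R)$ contains $B(y,R)$ and is contained in $B(y,3R)$. If $b\ne0$, the expected number of records in $B(y,2R)$ would therefore differ under the two parameters for some $y$. So $b=0$ and $\bar\lambda=\bar\lambda'$.

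For $|y|>4R$, the covariance of the numbers of records in $B(0,2R)$ and $B(y,2R)$ is
$$\int_{E_0}\int_{E_y}\bar\lambda(x)\bar\lambda(x')\{\exp(\sigma^2e^{-|x-x'|/\alpha})-1\}\,\mathrm dx'\,\mathrm dx .$$
It lies between two positive multiples of $e^{-|y|/\alpha}$, so $\alpha=\alpha'$. For given $\bar\lambda$ and $\alpha$ it is strictly increasing in $\sigma$. Hence $\sigma=\sigma'$, and then $\beta=\beta'$. $\square$

### A.6 Proof of Proposition 2

Let $m=n^3$, and divide $S$ into $m$ equal vertical strips with midlines $x_1=t_j$. For $k\in\{1,\dots,m\}^m$ put
$$G_k=\bigcup_{j=1}^m\big\{(t_j,\tfrac12+\epsilon k_j),\ (t_j,\tfrac12+\epsilon(k_j+1))\big\}.$$
As $\epsilon\to0$, the Voronoi cells of the $j$th pair converge to the lower and upper halves of the $j$th strip. Choose $\epsilon$ so small that, for every $k$, the wrongly allocated area is at most $n^{-2}$. Let $\mathcal G_n$ consist of the sets $G_k$.

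With probability $1-O(1/n)$, the oracle recovers the numbers of cases above and below the line $x_2=1/2$. Half the logarithm of their ratio estimates $\theta$ at rate $n^{-1/2}$.

Now draw $k$ uniformly. With probability $1-O(1/n)$, no case is wrongly allocated and no two cases share a strip. Suppose that $N$ cases lie in distinct strips and are allocated according to the half strips. Each recorded height index is then uniform on $\{1,\dots,m\}$ or on $\{2,\dots,m+1\}$, independently of the others. Their joint law is within $N/m$, in total variation, of a law which does not depend on the sides of the cases.

The strip counts have the same law for $\theta=1$ and $\theta=-1$. The two laws of the records, averaged over $k$, are therefore at total variation distance $O(1/n)$. The two error probabilities of any test between them sum to at least $1-O(1/n)$, which proves the assertion. $\square$
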